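\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf A short proof of doubly robust semi-supervised inference from unlabeled summary statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
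\maketitle

\begin{abstract}
When unlabeled covariates are released only through their sample mean and Gram matrix, they cannot be cross-fitted, and the same summary enters both the nuisance fits and the final average. The main theorem of Yu, Qi and Zhang states that a high-dimensional doubly robust mean estimator is nevertheless asymptotically normal under covariate-dependent labeling, provided that one of two working models is correct. Their proof uses some thirty lemmas and imports restricted strong convexity and uniform moment inequalities from other papers. We give a self-contained proof with four lemmas and one proposition. A single lemma on penalized estimating equations, based on the first absolute moment of the design, handles the exponential and squared losses together. The shared summary is then controlled by noting that the fitted and oracle regressions are both sparse and have close fitted values. The proof covers both target populations and both variance estimators. It also removes a factor $\log n$ from the sparsity condition and does not need a sub-Gaussian residual.
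\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Covariates from an unlabeled sample can be used to correct the selection bias of a labeled one. Often the holder of the unlabeled data will share only averages. \citet{yu2024} proposed estimators for this situation that use the unlabeled sample through its size, its mean $\bar X_0$ and its Gram matrix. Their main result, Theorem~3 of that paper, gives valid inference for the mean outcome of the whole population (\emph{generalizability}) and of the unlabeled population (\emph{transportability}). It allows high-dimensional covariates, a vanishing labeling probability and one misspecified working model.

The theorem does not follow from the usual theory of cross-fitting. The propensity score is fitted using $\bar X_0$, the outcome regression $\wh\beta$ is weighted by that fit, and the final estimator contains $\bar X_0^\T\wh\beta$. The sampling error of $\bar X_0$ is therefore multiplied by a regression error that depends on it. H\"older's inequality controls this product when the regression is ultra-sparse, but the theorem assumes only a bound on the product of two sparsity levels. The aim of this paper is to handle that dependence, and everything else in the theorem, by a short argument from textbook tools.

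\subsection{Related literature}

Inference from a fixed set of target summaries is usually based on calibration weights; see \citet{hainmueller2012} and, recently, \citet{sheng2026}. With individual-level covariates, the penalized losses used below were studied by \citet{tan2020a,tan2020b}, \citet{smucler2019} and \citet{bradic2019}, and by \citet{zhang2023} for a vanishing labeling probability. In particular, \citet{smucler2019} obtained the product sparsity condition, and showed that estimated weights make the rate of a misspecified regression depend on both sparsity levels. These results do not cover an unsplit summary under the product condition.

The only proof of the theorem that we know is that of \citet{yu2024}, given in their Lemmas D.1--D.4, D.7--D.19, E.1 and F.1--F.13. It relies on a restricted strong convexity theorem from \citet{zhang2021}, uniform second- and fourth-moment inequalities from \citet{zhang2023}, a maximal inequality of \citet{kuchibhotla2022}, and an error bound for regularized estimators from \citet{wainwright2019}. We use none of these. We do keep an important idea of \citet{yu2024}: compare $\wh\beta$, through the optimality conditions, with a sparse oracle lasso that uses the population weights and is conditionally independent of $\bar X_0$.

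Our other ingredients also have precedents. The uniform bound for empirical first absolute moments is proved as in \citet[Lemma~2.1]{plan2014}. The cone inequality is the standard one \citep{bickel2009}, in the symmetrized form used for the exponential loss by \citet{tan2020b}. Bounds on the lasso support from its optimality conditions appear in \citet{zhang2008}, \citet{bickel2009} and \citet{belloni2013}. Our comparison of fitted values is a weighted form of the nonexpansiveness of the lasso fit \citep{tibshirani2012}. Held-out labeled data are treated as in \citet{chernozhukov2018}.

\subsection{Our contributions}

We prove all conclusions of Theorem~3 of \citet{yu2024}, for the same estimators and under weaker conditions. Three changes make the proof short.

First, we measure the design by the empirical mean of $|X^\T v|$. For both losses, one application of the Cauchy--Schwarz inequality bounds the curvature from below by a function of this mean, and the bound holds for every $v$. No restricted strong convexity theorem or localization step is needed. The resulting Lemma~\ref{lem:pen} treats the propensity score fit, the outcome fit and the oracle fit at once.

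Second, that lemma bounds the support of the fitted regression as well as that of the oracle. Their difference is therefore sparse, so it suffices to compare fitted values. Since the estimated weights are uniformly close to the population weights on the regression sample, this takes one inequality. It replaces a second-order expansion of the weighted score and the uniform fourth-moment bounds for its remainders.

Third, the errors of both mean estimators reduce to the same remainder, which we expand under the population law. The remainder analysis distinguishes the two cases of double robustness only through one population vector, in Proposition~\ref{prop:nuis}(b).

\subsection{Notation}

We write $v[j]$ for the $j$th entry of $v$, and $\|v\|_0$ for the larger of one and the number of nonzero entries. Let $\|V\|_{\psi_2}=\inf\{u>0:\E\exp(V^2/u^2)\le2\}$. For a measure $P$, put $Pf=\int f\,dP$ and $\|f\|_{P,p}=(P|f|^p)^{1/p}$; any estimates appearing in $f$ are held fixed in the integral. Positive constants $c,C,C'$ may change between occurrences, and depend only on the number of folds and the constants in Assumption~\ref{ass:reg}. Limits are taken as $n,d\to\infty$, and ``w.h.p.'' means with probability tending to one. For random $V\ge0$, $U=O_p(V)$ means that $|U|\le WV$ w.h.p.\ for some $W=O_p(1)$, and similarly for $o_p$.

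\section{Mean estimation under covariate-dependent labeling}\label{sec:main}

\subsection{Problem setup}

Let $(\Gamma_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\Gamma,X,Y)\in\{0,1\}\times\R^d\times\R$, whose law may vary with $n$. We take $X[1]=1$ and $\E|Y|<\infty$. The pair $(X_i,Y_i)$ is seen when $\Gamma_i=1$. The other units are known only through
\[
n_U=\sum_{i=1}^n(1-\Gamma_i),\qquad
\bar X_0=\frac1{n_U}\sum_{i=1}^n(1-\Gamma_i)X_i,\qquad
\bar\Xi_0=\frac1{n_U}\sum_{i=1}^n(1-\Gamma_i)X_iX_i^\T .
\]
The targets are $\theta_g=\E(Y)$ and $\theta_t=\E(Y\mid\Gamma=0)$. The labeling probability $\gamma=\Pr(\Gamma=1)$ may tend to zero. Throughout,
\[
N=n\gamma,\qquad r=(\log d/N)^{1/2},\qquad g(u)=1/(1+e^{-u}).
\]

\begin{assumption}[Missing at random]\label{ass:mar}
Given $X$, the variables $\Gamma$ and $Y$ are independent, and $\Pr(\Gamma=1\mid X)$ is almost surely positive.
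\end{assumption}

\subsection{Methodology}

The estimators of \citet{yu2024} are defined as follows.

Step 1: Fix $K\ge2$ and, without reference to the data, partition the indices into folds $\cI_1,\dots,\cI_K$ of size $n/K$. Cut the complement of $\cI_k$ into halves $\cA_k$ and $\cB_k$ of size $M$. Write $\wh\gamma_J=|J|^{-1}\sum_{i\in J}\Gamma_i$ for an index set $J$, and $\wh\gamma_k=\wh\gamma_{\cI_k}$.

Step 2: Fit the propensity score on $\cA_k$:
\begin{equation}\label{eq:alpha}
\wh\alpha_k\in\argmin_{\alpha}\ \frac1M\sum_{i\in\cA_k}\bigl\{(1-\Gamma_i)\bar X_0^\T\alpha+\Gamma_ie^{-X_i^\T\alpha}\bigr\}+\lambda_\alpha\|\alpha\|_1 .
\end{equation}

Step 3: Fit the outcome regression on $\cB_k$:
\begin{equation}\label{eq:beta}
\wh\beta_k\in\argmin_{\beta}\ \frac1M\sum_{i\in\cB_k}\Gamma_ie^{-X_i^\T\wh\alpha_k}(Y_i-X_i^\T\beta)^2+\lambda_\beta\|\beta\|_1 .
\end{equation}
Ties may be broken by any measurable rule based on the data in the objective.

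Step 4: With $\wh\varepsilon_i=Y_i-X_i^\T\wh\beta_k$ for $i\in\cI_k$, set
\begin{align*}
\wh\theta_g&=\frac1n\sum_{k=1}^K\sum_{i\in\cI_k}\Bigl[(1-\Gamma_i)\bar X_0^\T\wh\beta_k+\Gamma_i\Bigl\{X_i^\T\wh\beta_k+\frac{\wh\varepsilon_i}{g(X_i^\T\wh\alpha_k)}\Bigr\}\Bigr],\\
\wh\theta_t&=\frac1n\sum_{k=1}^K\sum_{i\in\cI_k}\frac{(1-\Gamma_i)\bar X_0^\T\wh\beta_k+\Gamma_ie^{-X_i^\T\wh\alpha_k}\wh\varepsilon_i}{1-\wh\gamma_k}.
\end{align*}
The variance estimators are
\begin{align*}
\wh\sigma_g^2&=\frac1n\sum_{k=1}^K\sum_{i\in\cI_k}\Bigl[(1-\Gamma_i)\wh\beta_k^\T\bar\Xi_0\wh\beta_k+\Gamma_i\Bigl\{X_i^\T\wh\beta_k+\frac{\wh\varepsilon_i}{g(X_i^\T\wh\alpha_k)}\Bigr\}^2\Bigr]-\wh\theta_g^2,\\
\wh\sigma_t^2&=\frac1n\sum_{k=1}^K\sum_{i\in\cI_k}\frac{(1-\Gamma_i)(\wh\beta_k^\T\bar\Xi_0\wh\beta_k-2\wh\theta_t\bar X_0^\T\wh\beta_k+\wh\theta_t^2)+\Gamma_ie^{-2X_i^\T\wh\alpha_k}\wh\varepsilon_i^2}{(1-\wh\gamma_k)^2}.
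\end{align*}

\subsection{Asymptotic theory}

Let $\alpha^*$ minimize $\E\{(1-\Gamma)X^\T\alpha+\Gamma e^{-X^\T\alpha}\}$, and let $\beta^*$ minimize $\E\{\Gamma e^{-X^\T\alpha^*}(Y-X^\T\beta)^2\}$. Put $w=Y-X^\T\beta^*$, $s_\alpha=\|\alpha^*\|_0$ and $s_\beta=\|\beta^*\|_0$.

\begin{assumption}\label{ass:reg}
For some constants $c_0,k_0\in(0,1)$ and $\sigma,\kappa_l,\sigma_w,\delta_w>0$:

(a) $1-\gamma\ge c_0$, and $k_0\le\gamma e^{-X^\T\alpha^*}/(1-\gamma)\le k_0^{-1}$ almost surely.

(b) Given either value of $\Gamma$, $\|X^\T\beta^*\|_{\psi_2}\le\sigma$ and $\|X^\T v\|_{\psi_2}\le\sigma\|v\|_2$ for all $v$. Also, $\E\{(X^\T v)^2\mid\Gamma=1\}\ge\kappa_l\|v\|_2^2$ for all $v$.

(c) $\E(w^8\mid\Gamma=1)\le\sigma_w^8$ and $\E(w^2\mid\Gamma=1)\ge\delta_w$.
\end{assumption}

Define the scores
\[
U_g=X^\T\beta^*+\frac{\Gamma w}{g(X^\T\alpha^*)}-\theta_g,\qquad
U_t=\frac{(1-\Gamma)(X^\T\beta^*-\theta_t)+\Gamma e^{-X^\T\alpha^*}w}{1-\gamma},
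\]
and let $\sigma_g^2=\var(U_g)$ and $\sigma_t^2=\E(U_t^2)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:mar} and~\ref{ass:reg} there is a constant $L$, depending only on $K$ and the constants in Assumption~\ref{ass:reg}, with the following property. Let $\lambda_\alpha$ and $\lambda_\beta$ be of order $r$ and at least $Lr$, let $s_\alpha s_\beta=o\{N/(\log d)^2\}$, and suppose that
\begin{enumerate}
\item[(1)] $\E(Y\mid X)=X^\T\beta^*$, or
\item[(2)] $\Pr(\Gamma=1\mid X)=g(X^\T\alpha^*)$ and $s_\alpha=o(N^{1/2}/\log d)$.
\end{enumerate}
Then, for each $\nu\in\{g,t\}$,
\begin{equation}\label{eq:linear}
\wh\theta_\nu-\theta_\nu=\frac1n\sum_{i=1}^nU_{\nu,i}+o_p(N^{-1/2}).
\end{equation}
Moreover, $\wh\theta_\nu-\theta_\nu=O_p(N^{-1/2})$, $\wh\sigma_\nu^2=\sigma_\nu^2\{1+o_p(1)\}$, and $n^{1/2}(\wh\theta_\nu-\theta_\nu)/\wh\sigma_\nu\to_d\mathcal N(0,1)$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~3 of \citet{yu2024}. Their statement requires the stronger condition $s_\alpha s_\beta=o[N/\{\log n(\log d)^2\}]$. It also assumes $N\gg(\log n)^2\log d$, a sub-Gaussian $w$ and a moment bound on $\Pr(\Gamma=1\mid X)$, none of which is used here.

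\begin{remark}[The size of the penalty constants]
\citet{yu2024} write $\lambda_\alpha\asymp\lambda_\beta\asymp r$ and take the constants large enough in their proofs (their Lemmas D.11 and D.16). The constant $L$ only makes this convention explicit, and it cannot be omitted. To see this, take $\gamma=1/2$ and $d=n^6$, and let $Y,X[2],\dots,X[d]$ be independent standard normal variables, independent of $\Gamma$. Then $\alpha^*=\beta^*=0$ and all other hypotheses hold. Given the labels, the events $\bar X_0[j]\le-r$, $j\ge2$, are independent and have probability $d^{-1/2+o_p(1)}$. So w.h.p.\ they occur on a set $T$ with $|T|\ge n^2$. Let $u=1_T/|T|$, so that $\epsilon=\max_i\Gamma_i|X_i^\T u|=o_p(r)$, and obtain $v$ from $u$ by setting its first entry to $\epsilon$. Then $X_i^\T v\ge0$ for all labeled $i$. If $\lambda_\alpha=r/3$, the objective in \eqref{eq:alpha} at $xv$ is at most $1-xr\{1/6+o_p(1)\}$ for all $x>0$, so w.h.p.\ it has no minimizer.
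\end{remark}

\begin{remark}[Two steps of the original argument]
The proof below also supplies two steps that we could not verify in \citet{yu2024}. Their Lemma D.19 passes from an $\ell_2$ bound to an $\ell_1$ bound by supposing that the gradient of the loss in \eqref{eq:beta}, evaluated at the oracle lasso, has sup-norm below $\lambda_\beta/2$. When $\wh\alpha_k=\alpha^*$ and the oracle lasso is nonzero, that norm equals $\lambda_\beta$. We use the sparsity of both fits instead. Also, the end of their Lemma F.5 needs $\|\wh\beta_k-\beta^*\|_2=O_p(s_\beta^{1/2}r)$ in case (1), while their Proposition C.2 gives $O_p\{(s_\alpha+s_\beta)^{1/2}r\}$. The sharper rate is part of Proposition~\ref{prop:nuis}(c).
\end{remark}

\section{Discussion}

The proof shows what is needed to reuse a summary without splitting it. The regression error should be the sum of a consistent part that does not depend on the summary and a part of $\ell_1$-norm $o_p\{(\log d)^{-1/2}\}$. This one decomposition controls both $\bar X_0$ and $\bar\Xi_0$; see Lemma~\ref{lem:rem}. For the weighted lasso it follows from exact sparsity and the stability of fitted values. Penalties that do not give sparse solutions would need another argument. We have not revisited the results of \citet{yu2024} on covariate-independent labeling, where the regression does not involve $\bar X_0$, or their applications to treatment effects.

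\section*{Supplementary material}

The complete proof follows the references. Section~\ref{sec:ident} identifies the targets, Section~\ref{sec:nuis} states the nuisance bounds, Section~\ref{sec:pfnuis} proves them, and Section~\ref{sec:pfmain} deduces Theorem~\ref{thm:main}.

\newpage
\appendix
\begin{center}
\Large\bf Supplementary material
\end{center}

\noindent The hypotheses of Theorem~\ref{thm:main} are in force throughout.

\section{Identifiability of the target parameters}\label{sec:ident}

Let $P$ and $Q$ be the laws of $(X,Y)$ given $\Gamma=1$ and $\Gamma=0$. Put $\zeta=QX$ and $\rho=\gamma e^{-X^\T\alpha^*}$, so that $c\le\rho\le C$. The first-order conditions for $\alpha^*$ and $\beta^*$ are
\begin{equation}\label{eq:foc}
P(\rho X)=(1-\gamma)\zeta,\qquad P(\rho wX)=0 .
\end{equation}
In particular $P(\rho w)=0$, because $X[1]=1$. Since $1/g(X^\T\alpha^*)=1+\rho/\gamma$,
\begin{equation}\label{eq:scores}
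\begin{aligned}
U_g+\theta_g&=(1-\Gamma)X^\T\beta^*+\Gamma(Y+\rho w/\gamma),\\
(1-\gamma)U_t&=(1-\Gamma)(X^\T\beta^*-\theta_t)+\Gamma\rho w/\gamma .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ident}
We have $\theta_t=\zeta^\T\beta^*$. For $\nu\in\{g,t\}$, $|\theta_\nu|\le C$, $\E U_\nu=0$, $c\le\gamma\sigma_\nu^2\le C$ and $\E U_\nu^4\le C\gamma^{-3}$.
\end{lemma}

\begin{proof}
In case (1), $\E(w\mid X,\Gamma)=0$. In case (2), $\E(\Gamma\mid X,Y)=g(X^\T\alpha^*)$, so $\E\{(1-\Gamma)w\}=\E(\Gamma e^{-X^\T\alpha^*}w)=P(\rho w)=0$. Either way $Qw=0$. Hence $\theta_t=\zeta^\T\beta^*$ and $\theta_g=\gamma PY+(1-\gamma)\theta_t$, and both are bounded. Now \eqref{eq:scores} gives $\E U_\nu=0$ and $\E U_\nu^p\le C\gamma^{1-p}$ for $p=2,4$.

Finally, $\sigma_\nu^2\ge\E\{\Gamma(\rho w/\gamma)^2\}\ge c/\gamma$. For $\nu=t$ this is clear from \eqref{eq:scores}. For $\nu=g$, write $\pi=g(X^\T\alpha^*)$, so that $\rho/\gamma=(1-\pi)/\pi$. In case (1) use $\E\var(U_g\mid X,\Gamma)=\E(\Gamma w^2/\pi^2)$, and in case (2) use $\E\var(U_g\mid X,Y)=\E\{\Gamma w^2(1-\pi)/\pi^2\}$.
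\end{proof}

\section{Consistency of nuisance estimators}\label{sec:nuis}

Let $s=s_\beta$ if case (1) holds, and $s=s_\alpha+s_\beta$ otherwise. The sparsity conditions will be used only through
\begin{equation}\label{eq:rates}
s_\alpha sNr^4=s_\alpha s(\log d)^2/N\to0,\qquad (s_\alpha+s)r^2\log N\to0 .
\end{equation}
The first limit is immediate, and it implies $Nr^4\to0$ and $N\to\infty$. The second follows from the first when $d^2\ge N$, and from $s_\alpha+s\le3d$ when $d^2<N$.

Fix a fold and drop the index $k$. Following \citet{yu2024}, let $\wt\beta$ solve \eqref{eq:beta} with $\alpha^*$ in place of $\wh\alpha$. Write
\[
a=\wh\alpha-\alpha^*,\qquad b=\wh\beta-\beta^*,\qquad \wt b=\wt\beta-\beta^*,\qquad \Delta=b-\wt b,\qquad \wh\rho=\rho e^{-X^\T a}.
\]

\begin{proposition}\label{prop:nuis}
If $L$ is large enough, the following hold.

(a) The minimum in \eqref{eq:alpha} is attained w.h.p., and $\|a\|_2=O_p(s_\alpha^{1/2}r)$.

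(b) $\|P(\wh\rho wX)\|_2=O_p(s^{1/2}r)$ and $P(\wh\rho w)=o_p(N^{-1/2})$.

(c) $\|b\|_2+\|\wt b\|_2=O_p(s^{1/2}r)$ and $\|\wh\beta\|_0+\|\wt\beta\|_0=O_p(s)$.

(d) $\|\Delta\|_1=O_p\{(s_\alpha s)^{1/2}r\}$.
\end{proposition}

\section{Proof of the proposition in Section~\ref{sec:nuis}}\label{sec:pfnuis}

\subsection{Auxiliary lemmas for Proposition~\ref{prop:nuis}}

We use two textbook facts. First, if $\|V_j\|_{\psi_2}\le u$ for $j\le m$, then, for $p\ge1$,
\[
(\E|V_1|^p)^{1/p}\le Cup^{1/2},\qquad \E e^{p|V_1|}\le2e^{p^2u^2/4},\qquad \E\max_{j\le m}V_j^2\le u^2\log(2m).
\]
If the $V_j$ are also independent, their centered average has $\psi_2$-norm at most $Cum^{-1/2}$ \citep[Sections 2.5--2.6]{vershynin2018}. Second, let $\wh P$ be the empirical law of $m$ independent draws from $P$, and let $\epsilon_i$ be independent random signs. Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{ledoux1991} give
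\begin{equation}\label{eq:contraction}
\E\sup_{\|v\|_1\le1}\Bigl|(\wh P-P)|X^\T v|\Bigr|\le4\,\E\Bigl\|\frac1m\sum_{i=1}^m\epsilon_iX_i\Bigr\|_\infty .
\end{equation}

For a block $J\in\{\cI,\cA,\cB\}$, define
\[
P_Jf=\frac1{|J|\gamma}\sum_{i\in J}\Gamma_if(X_i,Y_i),\qquad \|f\|_J=(P_Jf^2)^{1/2}.
\]
Let $Q_n$ be the empirical law of the unlabeled covariates, and put $Z=\bar X_0-\zeta$. Given the labels $\Gamma_1,\dots,\Gamma_n$, the pairs $(X_i,Y_i)$ are independent, with law $P$ or $Q$ according to the label. We have
\begin{equation}\label{eq:counts}
P_J1=\wh\gamma_J/\gamma=1+O_p(N^{-1/2}),\qquad n_U/n=1-\gamma+o_p(1),\qquad \|Z\|_\infty\le Cr\ \text{ w.h.p.}
\end{equation}
The first two statements follow from Chebyshev's inequality. The third is a union bound, since $\|Z[j]\|_{\psi_2}\le Cn_U^{-1/2}$ given the labels, and $n_U\ge cN$ w.h.p.

Call a random function \emph{external} to $J$ if it is determined by the labels and by the observations other than the labeled ones in $J$. Thus $\wh\rho$ is external to $\cB$ and $\cI$, and $x\mapsto x^\T b$ is external to $\cI$.

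\begin{lemma}\label{lem:sample}
For each block $J$, the following hold.

(a) If $f$ is external to $J$, then $P_J|f|=O_p(P|f|)$ and $(P_J-P)f=O_p(N^{-1/2}\|f\|_{P,2})$.

(b) If $h$ is external to $J$ and $Ph^4\le C$, then $\|(P_J-P)(hX)\|_\infty\le C'r$ w.h.p.

(c) If $v$ is any random vector with $r\|v\|_1=o_p(\|v\|_2)$, then $\|v\|_2\le CP_J|X^\T v|$ w.h.p.

(d) W.h.p., $\|X^\T z\|_J\le C(\ell^{1/2}+r\ell)$ for all $\ell$ and all $z\in\{0,\pm1\}^d$ with $\ell$ nonzero entries.
\end{lemma}

\begin{proof}
Condition on the labels and on all observations except the labeled ones in $J$. These last form an independent sample from $P$, with empirical law $\wh P$ and size $m$. By \eqref{eq:counts} we may assume $cN\le m\le CN$. Since $P_J=\{1+O_p(N^{-1/2})\}\wh P$ and $N^{-1/2}=o(r)$, it suffices to prove each claim for $\wh P$.

(a) Apply the inequalities of Markov and Chebyshev.

(b) Let $\bar h=h1\{|h|\le1/r\}$. The probability that $\bar h\ne h$ at some sample point is at most $mr^4Ph^4\to0$, and $|P\{(h-\bar h)X[j]\}|\le rP(h^2|X[j]|)\le Cr$. For $V=\pm\bar hX[j]$, the inequality $e^u\le1+u+u^2e^{|u|}$ gives
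\[
Pe^{rV}\le1+rPV+r^2P\bigl(h^2X[j]^2e^{|X[j]|}\bigr)\le\exp(rPV+Cr^2).
\]
Hence $\Pr\{(\wh P-P)V>xr\}\le\exp\{-(x-C)mr^2\}\le d^{-2}$ for a large constant $x$. Sum over the $2d$ choices of $V$.

(c) The right side of \eqref{eq:contraction} is at most $Cr$. By homogeneity, $\wh P|X^\T v|\ge P|X^\T v|-O_p(r)\|v\|_1$ simultaneously for all $v$. H\"older's inequality gives $P|X^\T v|\ge\|X^\T v\|_{P,2}^3/\|X^\T v\|_{P,4}^2\ge c\|v\|_2$ for $v\neq0$.

(d) For each such $z$ with $\ell\ge1$, $P\exp\{(X^\T z)^2/(\sigma^2\ell)\}\le2$. By Markov's inequality,
\[
\Pr\bigl[m\wh P(X^\T z)^2>\sigma^2\ell\{m+2\ell\log(2d)\}\bigr]\le2^me^{-m}(2d)^{-2\ell}.
\]
There are at most $(2d)^\ell$ such vectors, and $\sum_{\ell\ge1}(2d)^{-\ell}\to0$.
\end{proof}

The next lemma covers all three penalized fits. It makes no independence assumption.

\begin{lemma}\label{lem:pen}
Let $\phi(u)=u$ or $\phi(u)=1-e^{-u}$. Let $\lambda\asymp r$, $\|\vartheta\|_0\le q$ and $qr^2\to0$. Suppose that, w.h.p., a random weight $\omega$ lies in $[c,C]$ at the labeled points of $J$, and random vectors $v,\xi,\eta$ satisfy
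\begin{equation}\label{eq:kkt}
\xi+\eta-P_J\{\omega\,\phi(X^\T v)X\}\in\lambda\,\partial\|\vartheta+v\|_1,\qquad
\|\xi\|_\infty\le\lambda/2,\qquad \|\eta\|_2=O_p(q^{1/2}r).
\end{equation}
Then $\|v\|_2=O_p(q^{1/2}r)$. If $\phi(u)=u$, then also $\|X^\T v\|_J=O_p(q^{1/2}r)$ and $\|\vartheta+v\|_0=O_p(q)$.
\end{lemma}

\begin{proof}
Put $D=P_J\{\omega\,\phi(X^\T v)X^\T v\}\ge0$ and $\tau=P_J|X^\T v|$. Any $y\in\partial\|\vartheta+v\|_1$ has $\|y\|_\infty\le1$, and $y[j]v[j]=|v[j]|$ when $\vartheta[j]=0$. So $y^\T v\ge\|v\|_1-2q^{1/2}\|v\|_2$. Taking the inner product of \eqref{eq:kkt} with $v$ gives
\begin{equation}\label{eq:basic}
D+\tfrac12\lambda\|v\|_1\le(2\lambda q^{1/2}+\|\eta\|_2)\|v\|_2=O_p(q^{1/2}r)\|v\|_2 .
\end{equation}
Thus Lemma~\ref{lem:sample}(c) applies, so $\|v\|_2\le C\tau$ w.h.p.\ and $D=O_p(q^{1/2}r)\tau$. Both choices of $\phi$ satisfy $u\phi(u)\ge u^2/(1+|u|)$ for all real $u$, because $e^{|u|}\ge1+|u|$. By the Cauchy--Schwarz inequality, w.h.p.,
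\[
\tau^2\le P_J\Bigl\{\frac{(X^\T v)^2}{1+|X^\T v|}\Bigr\}\,P_J(1+|X^\T v|)\le CD(1+\tau)=O_p(q^{1/2}r)\,\tau(1+\tau).
\]
Hence $\tau/(1+\tau)=O_p(q^{1/2}r)=o_p(1)$, which forces $\tau=O_p(q^{1/2}r)$. This bounds $\|v\|_2$ and gives $D=O_p(qr^2)$.

Now let $\phi(u)=u$, so that $\|X^\T v\|_J^2\le CD=O_p(qr^2)$. Let $z$ be the sign vector of $\vartheta+v$, with $\ell$ nonzero entries. Taking the inner product of \eqref{eq:kkt} with $z$ and using Lemma~\ref{lem:sample}(d),
\[
\tfrac12\lambda\ell\le\|\eta\|_2\,\ell^{1/2}+C\|X^\T v\|_J\|X^\T z\|_J=O_p(q^{1/2}r)(\ell^{1/2}+r\ell).
\]
Therefore $\ell\le O_p(q^{1/2})\ell^{1/2}+o_p(1)\ell$, and $\ell=O_p(q)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nuis}}

\begin{proof}
(a) By \eqref{eq:foc},
\[
\xi:=P_\cA(\rho X)-(1-\wh\gamma_\cA)\bar X_0=(P_\cA-P)(\rho X)-(1-\wh\gamma_\cA)Z+(\wh\gamma_\cA-\gamma)\zeta .
\]
Lemma~\ref{lem:sample}(b) and \eqref{eq:counts} give $\|\xi\|_\infty\le Cr\le\lambda_\alpha/2$ w.h.p.\ when $L$ is large. The objective in \eqref{eq:alpha} at $\alpha^*+v$ is
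\[
(1-\wh\gamma_\cA)\bar X_0^\T(\alpha^*+v)+P_\cA(\rho e^{-X^\T v})+\lambda_\alpha\|\alpha^*+v\|_1 .
\]
Since $e^{-u}\ge1-u$, this is at least $\lambda_\alpha\|v\|_1-\xi^\T v$ plus a term free of $v$. So the minimum is attained w.h.p. The optimality condition is \eqref{eq:kkt} with $\phi(u)=1-e^{-u}$ and $(\vartheta,v,\omega,\eta,\lambda)=(\alpha^*,a,\rho,0,\lambda_\alpha)$. Apply Lemma~\ref{lem:pen} with $q=s_\alpha$.

From now on, replace $\wh\alpha$ by $\alpha^*$ if there is no minimizer or if $\|a\|_2>1$. This event has vanishing probability, so no conclusion is affected. It depends only on the data in \eqref{eq:alpha}, so $\wh\rho$ remains external to $\cB$ and $\cI$. The bounds $|e^{-u}-1|\le|u|e^{|u|}$ and $|e^{-u}-1+u|\le u^2e^{|u|}$ now give
\begin{equation}\label{eq:weights}
\|\wh\rho\|_{P,8}\le C,\qquad \|\wh\rho-\rho\|_{P,8}\le C\|a\|_2,\qquad \|\wh\rho-\rho+\rho X^\T a\|_{P,8}\le C\|a\|_2^2 .
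\end{equation}

(b) In case (1) both quantities vanish, because $\E(w\mid X,\Gamma)=0$. Otherwise $s\ge s_\alpha$, and \eqref{eq:foc} and \eqref{eq:weights} give, for every unit vector $v$,
\[
|P(\wh\rho wX^\T v)|=|P\{(\wh\rho-\rho)wX^\T v\}|\le C\|a\|_2,\qquad
|P(\wh\rho w)|=|P\{(\wh\rho-\rho+\rho X^\T a)w\}|\le C\|a\|_2^2 .
\]
Now use (a) and \eqref{eq:rates}.

(c) Given the labels and $a$, the labeled covariates in $\cB$ have law $P$. So the maximum of $|X_i^\T a|$ over these points is $O_p\{(\log N)^{1/2}\|a\|_2\}$, which is $o_p(1)$ by \eqref{eq:rates}. Consequently
\begin{equation}\label{eq:sup}
\delta:=\max_{i\in\cB:\,\Gamma_i=1}|\wh\rho(X_i)-\rho(X_i)|=O_p\{(\log N)^{1/2}\|a\|_2\}=o_p(1),
\end{equation}
and w.h.p.\ $c\le\wh\rho\le C$ at these points. The optimality conditions for $\wh\beta$ and $\wt\beta$ are
\begin{equation}\label{eq:two}
P_\cB\{\wh\rho(w-X^\T b)X\}\in\tfrac12\lambda_\beta\,\partial\|\wh\beta\|_1,\qquad
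P_\cB\{\rho(w-X^\T\wt b)X\}\in\tfrac12\lambda_\beta\,\partial\|\wt\beta\|_1 .
\end{equation}
Each has the form \eqref{eq:kkt} with $\phi(u)=u$, $\vartheta=\beta^*$, $\lambda=\lambda_\beta/2$ and
\[
\xi=(P_\cB-P)(\omega wX),\qquad \eta=P(\omega wX),\qquad \omega=\wh\rho\ \text{ or }\ \omega=\rho .
\]
Since $P(\omega w)^4\le C$ by \eqref{eq:weights}, Lemma~\ref{lem:sample}(b) gives $\|\xi\|_\infty\le\lambda_\beta/4$ w.h.p.\ when $L$ is large. Also, $\|\eta\|_2=O_p(s^{1/2}r)$ by (b) or \eqref{eq:foc}. Lemma~\ref{lem:pen} with $q=s$ proves (c), and shows that $\|X^\T b\|_\cB=O_p(s^{1/2}r)$.

(d) Subtract the two relations in \eqref{eq:two} and take the inner product with $\Delta$. The result is nonnegative, since the subdifferential of a convex function is monotone. That is,
\[
P_\cB\{\rho(X^\T\Delta)^2\}\le P_\cB\{(\wh\rho-\rho)(w-X^\T b)X^\T\Delta\}.
\]
By the Cauchy--Schwarz inequality,
\[
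c\|X^\T\Delta\|_\cB\le\|(\wh\rho-\rho)w\|_\cB+\delta\|X^\T b\|_\cB=O_p(\|a\|_2).
\]
Here the first term is bounded by Lemma~\ref{lem:sample}(a) and \eqref{eq:weights}, and the second by \eqref{eq:sup} and $sr^2\log N\to0$. By (c), $\Delta$ has $O_p(s)$ nonzero entries, so $\|\Delta\|_1=O_p(s^{1/2})\|\Delta\|_2$. Lemma~\ref{lem:sample}(c) therefore applies, and w.h.p.\ $\|\Delta\|_2\le C\|X^\T\Delta\|_\cB=O_p(s_\alpha^{1/2}r)$. These two bounds prove (d).
\end{proof}

\section{Proof of results in Section~\ref{sec:main}}\label{sec:pfmain}

\subsection{Auxiliary lemma for generalizability and transportability}

For a fixed fold, define
\[
f=\wh\rho(Y-X^\T\wh\beta)-\rho w=(\wh\rho-\rho)w-\wh\rho X^\T b,\qquad
R=(1-\wh\gamma_\cI)\bar X_0^\T b+P_\cI f .
\]

\begin{lemma}\label{lem:rem}
We have $Q_n(X^\T b)^2=o_p(1)$, $P_\cI f^2=o_p(1)$ and $R=o_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
Split $b=\wt b+\Delta$. Given the labels, $\wt b$ is independent of the unlabeled sample. The conditional Chebyshev and Markov inequalities give
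\[
Z^\T\wt b=O_p(n^{-1/2}\|\wt b\|_2),\qquad Q_n(X^\T\wt b)^2=O_p(\|\wt b\|_2^2).
\]
For the other part, use H\"older's inequality, \eqref{eq:counts} and $Q\|X\|_\infty^2\le C\log d$:
\[
|Z^\T\Delta|\le\|Z\|_\infty\|\Delta\|_1=O_p(r\|\Delta\|_1),\qquad
Q_n(X^\T\Delta)^2\le\|\Delta\|_1^2\,Q_n\|X\|_\infty^2=O_p(\|\Delta\|_1^2\log d).
\]
By Proposition~\ref{prop:nuis} and \eqref{eq:rates}, $\|\wt b\|_2=o_p(1)$ and $\|\Delta\|_1=o_p\{(\log d)^{-1/2}\}$. Hence $Z^\T b=o_p(N^{-1/2})$ and $Q_n(X^\T b)^2=o_p(1)$.

Next, $f$ is external to $\cI$, and $\|f\|_{P,2}\le C(\|a\|_2+\|b\|_2)=o_p(1)$ by \eqref{eq:weights}. Lemma~\ref{lem:sample}(a) gives $P_\cI f^2=o_p(1)$ and $P_\cI f=Pf+o_p(N^{-1/2})$. Since $P(\rho X^\T b)=(1-\gamma)\zeta^\T b$ and $P(\rho w)=0$,
\[
R=(1-\wh\gamma_\cI)Z^\T b+(\gamma-\wh\gamma_\cI)\zeta^\T b+P(\wh\rho w)-P\{(\wh\rho-\rho)X^\T b\}+o_p(N^{-1/2}).
\]
The first term was bounded above. The second is $O_p(N^{-1/2}\|b\|_2)$ by \eqref{eq:counts}, and the third is covered by Proposition~\ref{prop:nuis}(b). The fourth is at most $C\|a\|_2\|b\|_2=O_p\{(s_\alpha s)^{1/2}r^2\}$ in absolute value. By \eqref{eq:rates}, all four are $o_p(N^{-1/2})$.
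\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Restore the index $k$. Using $1/g(u)=1+e^{-u}$, \eqref{eq:scores} and $\theta_t=\zeta^\T\beta^*$, we have the exact identities
\[
\wh\theta_g-\theta_g=\frac1n\sum_{i=1}^nU_{g,i}+\frac1K\sum_{k=1}^KR_k,\qquad
\wh\theta_t-\theta_t=Z^\T\beta^*+\frac1K\sum_{k=1}^K\frac{P_{\cI_k}(\rho w)+R_k}{1-\wh\gamma_k},
\]
and
\[
\frac1n\sum_{i=1}^nU_{t,i}=\frac{n_U}{n(1-\gamma)}Z^\T\beta^*+\frac1K\sum_{k=1}^K\frac{P_{\cI_k}(\rho w)}{1-\gamma}.
\]
By Chebyshev's inequality, $Z^\T\beta^*$ and $P_{\cI_k}(\rho w)$ are $O_p(N^{-1/2})$. So \eqref{eq:counts} and Lemma~\ref{lem:rem} prove \eqref{eq:linear} for both targets. By Lemma~\ref{lem:ident}, the scores are centered, $\sigma_\nu^2/n\asymp1/N$, and $\E U_\nu^4/(n\sigma_\nu^4)\le C/N\to0$. Lyapunov's central limit theorem gives $n^{1/2}(\wh\theta_\nu-\theta_\nu)/\sigma_\nu\to_d\mathcal N(0,1)$, and in particular $\wh\theta_\nu-\theta_\nu=O_p(N^{-1/2})$.

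The variance estimators can be written as
\begin{align*}
\gamma\wh\sigma_g^2&=\frac1K\sum_{k=1}^K\Bigl\{\gamma(1-\wh\gamma_k)Q_n(X^\T\wh\beta_k)^2+P_{\cI_k}(\gamma Y+\rho w+f_k)^2\Bigr\}-\gamma\wh\theta_g^2,\\
\gamma\wh\sigma_t^2&=\frac1K\sum_{k=1}^K\frac{\gamma(1-\wh\gamma_k)Q_n(X^\T\wh\beta_k-\wh\theta_t)^2+P_{\cI_k}(\rho w+f_k)^2}{(1-\wh\gamma_k)^2}.
\end{align*}
Replace $(\wh\gamma_k,\wh\theta_\nu,\wh\beta_k,f_k)$ by $(\gamma,\theta_\nu,\beta^*,0)$. The functions being squared are then nonrandom, with bounded fourth moments under $Q$ or $P$. By Chebyshev's inequality, their empirical second moments are within $o_p(1)$ of the population ones. In view of \eqref{eq:scores}, the two expressions thus become $\gamma\sigma_g^2+o_p(1)$ and $\gamma\sigma_t^2+o_p(1)$. The replacement itself changes each expression by $o_p(1)$, by Lemma~\ref{lem:rem}, the consistency of $\wh\gamma_k$ and $\wh\theta_\nu$, and the triangle inequality in $L_2(Q_n)$ and $L_2(P_{\cI_k})$. Since $\gamma\sigma_\nu^2\ge c$, we obtain $\wh\sigma_\nu^2=\sigma_\nu^2\{1+o_p(1)\}$. Slutsky's theorem completes the proof.
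\end{proof}

\end{document}
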